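# A sharp bound of ⌊2n/3⌋ nondegenerate primal simplex pivots for the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akgül's primal simplex algorithm solves the $n\times n$ assignment problem with at most $n-1$ nondegenerate pivots. We show that the best possible bound is $\lfloor 2n/3\rfloor$. For all costs and every feasible basis, some sequence of primal simplex pivots reaches an optimal assignment with at most $\lfloor 2n/3\rfloor$ nondegenerate pivots. For every $n$ there is an instance on which no choice of entering and leaving edges uses fewer. Our sequence is guided by an optimal assignment computed in advance, and is found in strongly polynomial time. From a strongly feasible tree it has at most $n$ pivots in all and is found in $O(n^3)$ time.

More than $n/3$ nondegenerate pivots can be necessary even when the optimal vertex is adjacent to the initial one. For fixed $0<\varepsilon<1$, it is NP-hard to distinguish instances that need at most two nondegenerate pivots from instances that need at least $2n/3-n^{\varepsilon}$.

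*Keywords.* Assignment problem, network simplex method, degeneracy, strongly feasible bases, monotone diameter, lower bounds.

## Introduction

Every feasible basis of the $n\times n$ assignment problem has $n-1$ basic variables at value zero, so many pivots of the primal simplex method leave the assignment unchanged. The remaining, nondegenerate, pivots trace a path of decreasing cost on the assignment polytope. We ask how short this path can be made in the worst case.

Hung [10] bounded the number of nondegenerate pivots under Dantzig's rule by $O(n\log\Delta)$, where $\Delta$ is the initial optimality gap. Akgül [1] obtained the bound $n-1$ by solving a sequence of growing subproblems with the strongly feasible trees of Cunningham [6] and Barr et al. [3]. He showed that his algorithm attains this bound, and interpreted it as a variant of the Hirsch conjecture. Black, De Loera, Kafer and Sanità [4] gave pivot rules for general 0/1 polytopes, one of which takes at most $n$ nondegenerate pivots on the assignment polytope.

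The polytope itself has shorter paths. Its diameter is at most 2 (Balinski and Russakoff [2]) and its monotone diameter is $\lfloor n/2\rfloor$ (Rispoli [15]). The latter is a worst-case lower bound for every pivot rule. It gives no upper bound, because a basis exposes only some of the edges at a vertex, and the simplex method may change the basis only by entering a variable of negative reduced cost. To our knowledge, the gap between $\lfloor n/2\rfloor$ and $n-1$ has not been narrowed before.

Short sequences of simplex pivots have also been constructed with the help of outside information. Kabadi and Punnen [11] and Kukharenko and Sanità [12] use a known improving direction to limit the number of consecutive degenerate pivots. Sanità [16] constructs pivot sequences of polynomial length on 0/1 polytopes. On the negative side, De Loera, Kafer and Sanità [7] and Cardinal and Steiner [5] showed that shortest monotone paths are hard to approximate; the result of [5] excludes every constant factor on bipartite perfect matching polytopes. See [13] for recent work on distances in these polytopes. These hardness results concern paths of vertices, with no basis attached.

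We prove that the exact answer is $\lfloor 2n/3\rfloor$. The algorithm starts from an arbitrary feasible basis and enters only edges of a fixed optimal assignment. It has two procedures. One follows each nondegenerate pivot by a useful degenerate pivot, until only $k$ disjoint cycles remain to be cancelled. It takes at most $(n+k)/2$ nondegenerate pivots. The other is sequential, in the manner of [1], and the same $k$ cycles show that it takes at most $n-k$. The better of the two gives the bound.

The matching lower bound holds from Akgül's initial tree and allows every entering and leaving rule. We also show that an adjacent optimum can be more than $n/3$ nondegenerate pivots away. Finally, unless P = NP, no polynomial time algorithm can guarantee a constant smaller than $2/3$, even on instances where two nondegenerate pivots suffice.

Our algorithm computes an optimal assignment before it pivots. Its purpose is to determine what simplex pivots can achieve, and it is not a faster way to solve the assignment problem.

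## 1. Preliminaries

Let $G=(U,V,E)$ be a connected simple bipartite graph with $|U|=|V|=n$. Each edge is directed from its *source* in $U$ to its *sink* in $V$. The assignment problem is

$$\min\{cx:\ Ax=b,\ x\ge 0\},\tag{1}$$

where the column of an edge has $-1$ at its source and $+1$ at its sink, and $b$ is $-1$ on $U$ and $+1$ on $V$. A feasible basis is a spanning tree $T$ that contains a perfect matching $M$. Its basic solution $x$ is the incidence vector of $M$.

For $e\notin T$, traverse the fundamental cycle $C(T,e)$ in the direction of $e$. Edges traversed from source to sink are *plus edges*, and the others are *minus edges*. The two kinds alternate. Let $z^e$ be the resulting vector with entries $0,\pm1$. The reduced cost of $e$ is $\bar c_e=cz^e$; the sign is opposite to that in [1]. Every $z$ with $Az=0$ satisfies

$$z=\sum_{e\notin T}z_e\,z^e,\tag{2}$$

since the difference of the two sides is a circulation supported on a tree.

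An edge $e\notin T$ is *improving* if $\bar c_e<0$. A minus edge $f$ of $C(T,e)$ with $x_f=0$ *blocks* $e$. A *pivot* replaces $T$ by $T+e-f$, where $e$ is improving and $f$ is chosen as follows.

- If $e$ is blocked, $f$ is any edge that blocks it. The pivot is *degenerate* and $x$ is unchanged.
- If $e$ is unblocked, $f$ is any minus edge. The pivot is *nondegenerate* and $x$ becomes $x+z^e$.

These are exactly the pivots of the primal simplex method. Let $\nu(T,c)$ be the least number of nondegenerate pivots in a pivot sequence leading from $T$ to an optimal assignment. Requiring a dual feasible final basis would not change $\nu$, since all pivots at an optimal assignment are degenerate.

A feasible tree rooted at a source is *strongly feasible* if all its edges of flow zero point toward the root. We use two standard properties of such trees.

**Lemma 1.1** ([1, Lemma 1.1]; see also [3,6]). *Let $T$ be strongly feasible and let $e$ be improving.*

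(i) *The tree edge of $C(T,e)$ at the source of $e$ may be chosen to leave, and the new tree is then strongly feasible.*

(ii) *The edge $e$ is unblocked if and only if its source lies on the path from the root to its sink.*

For arbitrary feasible trees we use a perturbation similar to that of Orlin [14]. At the start of a run of degenerate pivots, let $\xi_g$, for $g\in T$, be the number of nodes in the component of $T-g$ containing the sink of $g$. Put $\xi_g=0$ outside $T$. When $e$ enters, the *perturbation rule* removes a blocking edge $f$ with least $\xi_f$ and replaces $\xi$ by $\xi+\xi_fz^e$.

**Lemma 1.2.** *Let $S\subseteq E$. Suppose that a run of degenerate pivots follows the perturbation rule, and that every entering edge $e$ satisfies $\sum_{g\in S}z^e_g\ge1$. Then the run has at most $4n^2|S|$ pivots.*

**Proof.** Let $\xi^0$ be the initial vector and let $p=A\xi^0$. The branches of the tree at any node contain $2n-1$ nodes in total. It follows that $p_w\equiv1\pmod{2n}$ for every source or sink $w$.

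Throughout the run, $\xi$ is supported on the current tree and $A\xi=p$. For a tree edge $g$ we therefore have $\xi_g=\sum_{w\in X}p_w$, where $X$ is the component of $T-g$ containing the sink of $g$. This integer is nonzero, because $0<|X|<2n$. It also equals the net flow of $\xi^0$ into $X$, so $|\xi_g|\le(2n-1)^2$.

The choice of $f$ keeps $\xi$ nonnegative, hence positive, on the tree edges with $x_g=0$. Each pivot therefore increases $\sum_{g\in S}\xi_g$ by at least one. This sum is initially nonnegative and never exceeds $4n^2|S|$. □

## 2. The algorithm

Let $T_0$ be the given feasible tree. Among the optimal assignments, choose $M^*$ with the fewest edges outside $T_0$, and let $x^*$ be its incidence vector. Edges of $M^*$ are called *target edges*, and all other edges are *foreign*. Only target edges will enter, so every tree we meet is contained in $T_0\cup M^*$. By (2),

$$cx^*-cx=\sum_{e\in M^*\setminus T}\bar c_e.\tag{3}$$

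In particular, $x$ is optimal once no target edge is improving.

**Lemma 2.1.** *Let $\hat x$ be supported on $T_0\cup M^*$ and nonnegative on foreign edges. If $A\hat x=b$ and $c\hat x\le cx^*$, then $\hat x=x^*$.*

**Proof.** Let $M'\subseteq T_0\cup M^*$ be an optimal assignment. By the choice of $M^*$ we have $M'\setminus T_0=M^*\setminus T_0$. Thus $M'\triangle M^*$ is a union of cycles inside $T_0$, and so is empty. Since the assignment polytope is integral, $x^*$ is the only optimal solution of (1) supported on $T_0\cup M^*$. For small $t>0$, the vector $x^*+t(\hat x-x^*)$ is such a solution. □

We begin with the *sequential procedure*. It adapts the stages of [1] to arbitrary trees. Its analysis is the parametric argument of Gass and Saaty [9], which also underlies the shadow rules of [4].

**Lemma 2.2.** *If exactly $q$ target edges are improving at a feasible tree, then an optimal assignment can be reached in $O(n^3)$ pivots, at most $q$ of them nondegenerate.*

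**Proof.** Let these edges be $e_1,\dots,e_q$, and put $F_i=M^*\setminus\{e_{i+1},\dots,e_q\}$. In stage $i$ we repeatedly enter an edge of $F_i$ with the most negative reduced cost, until $F_i$ has no improving edge. After stage $q$ the assignment is optimal by (3).

Consider stage $i$ and write $e=e_i$. We claim that at every tree of the stage there is a $\lambda\ge0$ with

$$\bar c_h+\lambda z^h_e\ge0\qquad\text{for all }h\in F_i\setminus T.\tag{4}$$

The left side is the reduced cost of $h$ when $c_e$ is raised by $\lambda$. At the start of the stage, $e\notin T$ and $F_{i-1}$ has no improving edge, so (4) holds for large $\lambda$.

Suppose that (4) holds. Then every improving $h\in F_i$ has $z^h_e=1$. If $h$ is the edge chosen to enter, we may lower $\lambda$ to $-\bar c_h$ without violating (4). Now $h$ has reduced cost zero under the modified costs, so the pivot changes none of the modified reduced costs. This proves the claim.

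Thus $e$ is a plus edge in every pivot of the stage. Each nondegenerate pivot raises $x_e$ by one, so there is at most one. We use the perturbation rule in the runs before and after it. By Lemma 1.2 with $S=\{e\}$, each run has at most $4n^2$ pivots. □

To make use of this lemma we need to bound $q$. For a feasible tree $T$ with matching $M$, let

$$S(T)=T\setminus(M\cup M^*)$$

be its set of foreign edges of flow zero. Call $T$ *reduced* if no improving target edge is blocked by a foreign edge.

**Lemma 2.3.** *Let $T$ be reduced and let $e$ be an improving target edge. Then $z^e\ge0$ on $S(T)$. If $z^e=0$ on $S(T)$, then $C(T,e)$ is a component of $M\triangle M^*$ and $e$ is unblocked.*

**Proof.** The first statement restates the definition. If $z^e$ vanishes on $S(T)$, then $C(T,e)\subseteq M\cup M^*$. A cycle in the union of two matchings is a component of their symmetric difference. Since $e\in M^*$ is a plus edge, all the minus edges belong to $M$. □

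**Lemma 2.4.** *Let $T$ be reduced. Suppose that $T\cup M^*$ contains $k$ node-disjoint cycles, each alternating between target and foreign edges. Then at most $n-k$ target edges are improving.*

**Proof.** It suffices to show that each such cycle $Z$ has a target edge that is not improving. Suppose that all its target edges are improving. They are then precisely the edges of $Z$ outside $T$. Let $z$ be $+1$ on the target edges of $Z$, $-1$ on its foreign edges, and zero elsewhere. By (2),

$$z=\sum_{e\in Z\cap M^*}z^e.$$

On $S(T)$ the left side is nonpositive and every term on the right is nonnegative. Hence every term vanishes on $S(T)$. By Lemma 2.3, the cycles $C(T,e)$ in the sum are components of $M\triangle M^*$. They are distinct, since each has only one edge outside $T$, and there are at least two of them. The support of $z$ is therefore disconnected, a contradiction. □

We now describe the *pairing procedure*. At each tree it carries out the first applicable step in the following list.

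*Step 1.* If an improving target edge is blocked by a foreign edge, enter the former and remove the latter.

*Step 2.* If an improving target edge is blocked, enter it. Choose the leaving edge by the perturbation rule, restarted for each maximal run of Step 2 pivots.

*Step 3.* If the cycles of two improving target edges have a common foreign minus edge, name these target edges $e$ and $e'$ so that some tree edge $f$ of $C(T,e)$ adjacent to $e$ is not on $C(T,e')$. Enter $e$ and remove $f$.

*Step 4.* Enter all the edges of $M^*\setminus T$, one after another, and stop.

**Lemma 2.5.** *Step 3 is well defined. Its leaving edge is foreign, and the next step is Step 1.*

**Proof.** The tree paths $P$ and $P'$ of the two cycles are distinct, so we may name them so that $P\not\subseteq P'$. A path in $T$ containing both end edges of $P$ contains all of $P$. Hence some end edge $f$ of $P$ is not on $P'$. Being adjacent to the target edge $e$, it is a foreign minus edge. Since Step 2 did not apply, $e$ is unblocked and $f$ may leave.

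The pivot preserves $C(T,e')$, so $e'$ is still improving. The common foreign minus edge is still in the tree, and its flow has dropped to zero. It now blocks $e'$. □

**Lemma 2.6.** *Suppose that Step 4 is reached with $|M^*\setminus T|=k$. Then these $k$ edges are improving and unblocked, and their fundamental cycles are distinct components of $M\triangle M^*$. Step 4 reaches $M^*$ in $k$ nondegenerate pivots.*

**Proof.** Let $I$ be the set of improving target edges and put

$$\hat x=x+\sum_{e\in I}z^e.$$

No edge of $I$ is blocked, and no foreign edge is a minus edge for two edges of $I$. Hence $\hat x$ is nonnegative on foreign edges. Moreover, $I$ indexes exactly the negative terms of (3), so $c\hat x\le cx^*$. Lemma 2.1 gives $\hat x=x^*$, and therefore $I=M^*\setminus T$.

Both $x$ and $x^*$ vanish on $S(T)$, and each $z^e$ with $e\in I$ is nonnegative there. So each of these vectors vanishes on $S(T)$. By Lemma 2.3 their cycles are components of $M\triangle M^*$, and they are distinct as before. A pivot on one of these disjoint cycles does not affect the others. □

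The two procedures together give the upper bound.

**Theorem 2.7.** *For every cost vector and every feasible tree $T_0$, an optimal assignment can be reached from $T_0$ in $O(n^4)$ pivots, at most $\lfloor 2n/3\rfloor$ of them nondegenerate.*

**Proof.** Run the pairing procedure from $T_0$. The number $|M^*\setminus T|$ is at most $n$ initially. It drops by one in Steps 1 and 3, and is unchanged in Step 2. Hence there are at most $n+1$ runs of Step 2 pivots.

During such a run $S(T)$ is fixed, and each pivot starts from a reduced tree. Each entering edge $e$ is blocked, so $\sum_{g\in S(T)}z^e_g\ge1$ by Lemma 2.3. By Lemma 1.2 the run has at most $4n^3$ pivots. Thus Step 4 is reached after $O(n^4)$ pivots.

Suppose that Step 3 occurs $r$ times and that Step 4 makes $k$ pivots. Lemma 2.5 gives $2r+k\le n$. The number of nondegenerate pivots is therefore

$$N_1=r+k\le\frac{n+k}{2}.\tag{5}$$

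Let $T_1$ be the first reduced tree met by the procedure. It is reached by Step 1 alone, and so without a nondegenerate pivot. Since foreign edges never enter, the $k$ cycles of Step 4 are contained in $T_1\cup M^*$. By Lemma 2.4, at most $n-k$ target edges are improving at $T_1$. If we go from $T_0$ to $T_1$ and then use the sequential procedure, the number of nondegenerate pivots is

$$N_2\le n-k.\tag{6}$$

By (5) and (6), $2N_1+N_2\le2n$. Hence $\min\{N_1,N_2\}\le\lfloor 2n/3\rfloor$. □

## 3. Worst-case examples

The examples use the complete bipartite graph with sources $u_1,\dots,u_n$ and sinks $v_1,\dots,v_n$. We write $(i,j)$, or simply $ij$, for the edge from $u_i$ to $v_j$. The initial tree is the strongly feasible path used in [1],

$$P_n=\{(i,i):1\le i\le n\}\cup\{(i+1,i):1\le i<n\},$$

rooted at $u_1$. Its matching is the diagonal. The edges of $P_n$ have cost zero, and all edges not otherwise mentioned have cost $n$. A fundamental cycle has at most $n-1$ plus edges in the tree. Consequently:

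$(*)$ *While all tree edges have cost $0$ or $-1$, no edge of cost $n$ is improving.*

We first show that Theorem 2.7 is sharp. Divide the indices into consecutive *blocks* of three, with a last block of one or two if necessary. Within a block we number the indices $1,2,3$. Give each full block the cost matrix

$$\begin{bmatrix}0&-1&n\\0&0&-1\\0&0&0\end{bmatrix}.\tag{7}$$

In a block of size two, give the edge $12$ cost $-1$.

By $(*)$, every pivot sequence stays in the subgraph of edges of cost $0$ or $-1$. In this subgraph the edges joining consecutive blocks are bridges. Every pivot therefore takes place within one block and has no effect on the others.

In a full block, the edges outside the initial tree that could enter are $12$, $23$ and $31$. Their reduced costs are $-1$, $-1$ and $0$, and the first two are unblocked. The first pivot in the block is thus nondegenerate and brings the cost of the block to $-1$. The matching $\{12,23,31\}$ costs $-2$, so a second nondegenerate pivot is needed. A block of size two needs one. The total is $\lfloor 2n/3\rfloor$. Together with Theorem 2.7, this gives our main result.

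**Theorem 3.1.** *For every $n\ge1$, the maximum of $\nu(T,c)$ over all $n\times n$ assignment problems and all feasible trees is $\lfloor 2n/3\rfloor$. It is attained with $T=P_n$ and costs in $\{-1,0,n\}$.*

Next we construct an instance whose optimum is adjacent to the initial vertex. Let $n=3k$ and use the same blocks. Give cost $-1$ to the edges $12$ and $23$ of each block. Give cost $0$ to the *links* $(3j,3j+1)$ for $1\le j<k$, and cost $k-1$ to the edge $(n,1)$. All other edges outside $P_n$ have cost $n$.

The assignment

$$M^*=\{(i,i+1):1\le i<n\}\cup\{(n,1)\}$$

costs $-k-1$. An assignment using an edge of cost $n$ has positive cost. Among the remaining assignments, only $M^*$ contains $(n,1)$, since $u_1$ is then forced to take $v_2$, $u_2$ to take $v_3$, and so on. The others are products of disjoint adjacent transpositions, and cost at least $-k$. Thus $M^*$ is the unique optimum. It differs from the diagonal by one cycle, so the two vertices are adjacent [2].

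Call an edge *inner* if it belongs to $P_n$ or has cost $-1$. Consider any pivot sequence up to the first time another edge enters. Until then each pivot takes place within one block, whose inner edges are $11,12,21,22,23,32,33$. We describe the tree of a block by the two inner edges it omits.

Initially it omits $\{12,23\}$. Entering $12$ is nondegenerate and leads to $\{11,23\}$ or $\{22,23\}$. At $\{11,23\}$, the only improving inner edge is $23$. Its only blocking edge is $22$, so the next tree omits $\{11,22\}$. At $\{22,23\}$ and at $\{11,22\}$, the omitted edges have reduced costs $0$ and $1$, and neither can enter. Symmetrically, entering $23$ first leads only to $\{12,33\}$, $\{12,22\}$ and $\{22,33\}$. None of these seven trees contains all of $12$, $22$ and $23$.

Without $22$, the inner edges of a block form a hexagon, on which $12$ and $23$ have opposite directions. Hence no tree path in a block has both of them as plus edges. A block therefore contributes at least $-1$ to the reduced cost of $(n,1)$, and it contributes zero before its first pivot. Since $(n,1)$ costs $k-1$, it can be improving only after a nondegenerate pivot in each of the $k$ blocks.

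No link is improving during this period. The cycle of a link consists of the link, the edge of $P_n$ between its two blocks, and one path in each block. In the later block the path runs from sink $1$ to source $1$. It is either the single edge $11$, or it ends with $12$ as a minus edge. In the earlier block the path runs from sink $3$ to source $3$. It is either the single edge $33$, or it starts with $23$ as a minus edge. Each block has only two edges of cost $-1$, so both paths contribute a nonnegative amount.

By $(*)$, the first entering edge that is not inner must therefore be $(n,1)$. At that moment $k$ nondegenerate pivots have been made, and the assignment is not yet $M^*$. We obtain the following.

**Theorem 3.2.** *For every $n$ divisible by $3$ there is a cost vector $c$ whose unique optimal vertex is adjacent to the basic solution of $P_n$, and for which $\nu(P_n,c)\ge n/3+1$.*

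## 4. Implementation and time complexity

To find $M^*$, give each edge the cost $(c_e,0)$ if $e\in T_0$ and $(c_e,1)$ otherwise, and compare costs lexicographically. The Hungarian method solves this problem in $O(n^3)$ time. At any tree there are at most $n$ target edges to examine. Their cycles, reduced costs and blocking edges, and a common foreign minus edge if one exists, can be found in $O(n^2)$ time. Running both procedures therefore produces the sequence of Theorem 2.7 in strongly polynomial time.

A strongly feasible start gives a much shorter sequence.

**Theorem 4.1.** *From a strongly feasible tree, an optimal assignment can be reached through strongly feasible trees in at most $n$ pivots, at most $\lfloor 2n/3\rfloor$ of them nondegenerate. The sequence can be found in $O(n^3)$ time.*

**Proof.** Choose every leaving edge by Lemma 1.1(i). It shares its source with the entering target edge, so it is foreign. Every pivot thus decreases $|M^*\setminus T|$. Each of the two sequences has at most $n$ pivots, and the perturbation rule is not needed.

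We check that the procedures allow this choice. The bound $q$ in Lemma 2.2 does not depend on the leaving edges, and neither does Step 4. A blocked improving target edge is blocked by the foreign edge at its source. So Step 1 can use that edge, and Step 2 never occurs.

In Step 3, both tree paths descend from their sources, by Lemma 1.1(ii). They share an edge, so one source is a proper ancestor of the other. Let $e$ be the target edge at the ancestor. The first edge of its path is not on the other path, and may serve as $f$. □

Many instances have $\nu(T,c)$ far below $2n/3$, and one might hope for an efficient algorithm that does much better on those. The next theorem rules this out unless P = NP. The idea of using a Hamiltonian cycle to carry out many local changes in two steps appears in [5] and in the work cited there.

**Theorem 4.2.** *Fix $0<\varepsilon<1$. Given an $n\times n$ assignment problem with integer costs in $[-1,n]$ and a strongly feasible tree $T$, it is NP-hard to distinguish $\nu(T,c)\le2$ from $\nu(T,c)\ge2n/3-n^{\varepsilon}$.*

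**Proof.** Let $D$ be a loopless digraph with $m\ge3$ nodes and a specified node $s$. Deciding whether $D$ has a Hamiltonian path starting at $s$ is NP-complete [8]. Add an arc to $s$ from every other node. This does not change the answer.

Put $k=m^{\lceil1/\varepsilon\rceil}$ and $n=3k+m$. Take $P_{3k}$, with costs zero, and give its $k$ blocks the costs (7). For each node $a$ of $D$, add a source $u_a$, a sink $v_a$, and the edges $(u_a,v_a)$ and $(u_a,v_{3k})$ of cost zero. These edges and $P_{3k}$ form a strongly feasible tree $T$ rooted at $u_1$. For each arc $ab$ of $D$, give $(u_a,v_b)$ cost $-1$. Give $e_0=(u_1,v_s)$ cost $m-2$, and all remaining edges cost $n$.

*Suppose that there is no Hamiltonian path from $s$.* We claim that $e_0$ is not improving at any tree whose edges all cost $0$ or $-1$. The tree path of $e_0$ runs from $v_s$ to $v_{3k}$ through the added nodes, and then crosses each block from sink $3$ to source $1$. Within a block, $23$ can only be the first edge of the path and $12$ only the last. Both would be minus edges, so the blocks contribute a nonnegative amount.

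The part from $v_s$ to $v_{3k}$ has at most $m$ plus edges, the last of cost zero. It therefore contributes at least $-(m-1)$. Equality requires $m-1$ plus edges that are arcs of $D$, with all minus edges of the form $(u_a,v_a)$. These arcs would form a Hamiltonian path from $s$. Hence the contribution is at least $-(m-2)$, which proves the claim.

By the claim and $(*)$, only edges of cost $0$ or $-1$ ever enter. Every cycle of such edges either lies in one block or uses no block edge. As in the proof of Theorem 3.1, each block needs two nondegenerate pivots. Thus $\nu(T,c)\ge2k\ge2n/3-n^{\varepsilon}$.

*Suppose that $s=a_1,a_2,\dots,a_m$ is a Hamiltonian path.* Let $M^*$ consist of the edges of the Hamiltonian cycle $a_1a_2\cdots a_ma_1$ and the edges $12,23,31$ of every block. It takes a cheapest edge at every source, so it is optimal. Its cost is $-m-2k$. Pivot as follows.

1. For $i=m-1,\dots,1$, enter $(u_{a_i},v_{a_{i+1}})$ and remove $(u_{a_i},v_{3k})$. The reduced cost is $-(m-i)$, and the pivot is degenerate.

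2. Enter $e_0$ and remove $(u_1,v_1)$. The reduced cost is $-1$. The minus edges are all $n$ diagonal edges, so the pivot is nondegenerate and leaves all of them with flow zero.

3. In every block except the first, enter $12$ and remove $11$. Then, in every block, enter $23$ and remove $22$, and enter $31$ and remove $33$. Each of these pivots has a cycle of length four and reduced cost $-1$, and is degenerate.

4. Enter $(u_{a_m},v_{a_1})$ and remove $(u_{a_m},v_{a_m})$. The reduced cost is $-m$, and the pivot is degenerate.

The only edge of $M^*$ now outside the tree is $e=(u_1,v_2)$. By (2), $z^e=x^*-x$, so $e$ is unblocked. It is improving because $cx=-1>cx^*$. Entering it reaches $M^*$, and hence $\nu(T,c)\le2$. □

**Corollary 4.3.** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial time algorithm finds, for every sufficiently large instance with $T$ strongly feasible and $\nu(T,c)\le2$, a pivot sequence to an optimal assignment with fewer than $2n/3-n^{\varepsilon}$ nondegenerate pivots.*

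**Proof.** Run such an algorithm, within its time bound, on the instances of Theorem 4.2 and check its output. A valid sequence is produced exactly when the Hamiltonian path exists. □

**Remark.** Akgül's algorithm selects its pivots by comparing current reduced costs, without knowing an optimal assignment. Theorem 3.1 shows that no rule of this kind can guarantee fewer than $\lfloor 2n/3\rfloor$ nondegenerate pivots from $P_n$. We do not know whether one of them attains this bound.
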